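# A fourth-root law for block residual smoothing for linear systems with multiple right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal residual smoothing turns the oscillating residuals of a Lanczos-type solver into a sequence with non-increasing norms. For multiple right-hand sides, the smoothing parameter is a scalar in the global scheme and a matrix in the block scheme. Although the block scheme minimizes over a larger set, Aihara, Imakura, and Morikuni observed that it sometimes gives the larger residual. In this study, we ask how much it can lose in $k$ iterations, in exact arithmetic and for primary residuals of full column rank. Let $\kappa$ be the condition number of the blockwise orthonormalized primary residuals. For every block size, we prove that the block smoothed residual is within a factor $\kappa(1+\sqrt{k/2})^{1/2}$ of the best combination of all primary residuals. The underlying bound, stated in terms of the quasi-residual, is asymptotically sharp, including its constant. For one right-hand side and bounded $\kappa$, the worst factor is only of order $\log k$. With $O(\log k)$ right-hand sides, however, the block smoothed residual can exceed the global one by a power of $k$ under any bound $\kappa\le K$ with $K>1$. The worst exponent is below $1/4$ and tends to $1/4$ as $K\to\infty$. All examples are produced by block BiCG and block BiCGSTAB for specially constructed matrices and shadow residuals, whose dimension grows with $k$.

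## 1 Introduction

This study concerns residual smoothing for linear systems with multiple right-hand sides
$$
AX=B,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times s},
$$
where $A$ is nonsingular. We ask how far the smoothed residual can be from the best residual obtainable from the same iterates. We first describe the schemes, the benchmark, and the known results.

Throughout, arithmetic is exact. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, $\|\cdot\|_2$ the spectral norm, and $P_{\mathcal U}$ the orthogonal projector onto a subspace $\mathcal U$.

### 1.1 Block and global residual smoothing

Let $R_0,\dots,R_k\in\mathbb R^{n\times s}$, $k\ge1$, be the residuals of a primary method such as Bl-BiCG [17] or Bl-BiCGSTAB [6]. Each $R_j$ is assumed to have full column rank. The block smoothing of Jbilou [10] is
$$
S_0=R_0,\qquad S_j=S_{j-1}+E_j\eta_j^\square,\qquad E_j:=R_j-S_{j-1}, \tag{1.1}
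$$
where $\eta_j^\square\in\mathbb R^{s\times s}$ minimizes $\|S_j\|$. Global smoothing restricts the parameter to a scalar, and we denote its residuals by $S_j^G$. For $s=1$, both reduce to the scheme of Schönauer [19].

Aihara, Imakura, and Morikuni developed the cross-interactive implementations Gl-CIRS [1] and Bl-CIRS [2], which reduce the effect of rounding errors. In exact arithmetic these generate $S_j^G$ and $S_j$, respectively, so our results apply to them. In [2, section 3.2.3], Bl-CIRS converges more smoothly than Gl-CIRS but does not always have the smaller residual, and neither scheme is declared better. This observation motivates our question.

### 1.2 On the optimal smoothed residual

Let $S_k^*$ be the matrix of least norm among all $\sum_{j=0}^kR_jW_j$ with $\sum_jW_j=I_s$. It is obtained by projecting $R_0$ onto the orthogonal complement of the columns of all $R_j-R_0$. Hence, for $x\in\mathbb R^s$,
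$$
\|S_k^*x\|=\min\Big\{\Big\|\sum_jR_jx_j\Big\| \;:\; \sum_jx_j=x\Big\}.
$$
Both $\|S_k\|$ and $\|S_k^G\|$ are at least $\|S_k^*\|$. For Bl-BiCG with linearly independent residual columns, $S_k^*$ is the block GMRES residual.

Let $Q_j$ be an orthonormal basis matrix of $\mathcal V_j:=\operatorname{range}R_j$, and set
$$
\mathbf Q:=[Q_0,\dots,Q_k],\qquad \beta:=\|\mathbf Q\|_2,\qquad \alpha:=\min_{\|c\|=1}\|\mathbf Qc\|,\qquad \kappa:=\beta/\alpha\in[1,\infty].
$$
Then $\beta\ge1$ and, for all $w_j\in\mathcal V_j$,
$$
\alpha^2\sum_j\|w_j\|^2\le\Big\|\sum_jw_j\Big\|^2\le\beta^2\sum_j\|w_j\|^2,\qquad \sum_jP_{\mathcal V_j}\preceq\beta^2I. \tag{1.2}
$$
The quasi-residual norm $\tau_k(x)$ is defined by
$$
\tau_k(x)^2:=\min_{\sum x_j=x}\sum_j\|R_jx_j\|^2=x^\top T_kx,\qquad T_k^{-1}:=\sum_{j=0}^k(R_j^\top R_j)^{-1}.
$$
From (1.2), we have
$$
\alpha\,\tau_k(x)\le\|S_k^*x\|\le\beta\,\tau_k(x). \tag{1.3}
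$$
The global counterpart is $\tau_k^G:=(\sum_j\|R_j\|^{-2})^{-1/2}$.

### 1.3 Advances in the analysis of residual smoothing

For mutually orthogonal primary residuals, that is, for $\kappa=1$, minimal residual smoothing is optimal [20]. Quantitative consequences of the relation between orthogonal and minimal residuals are given in [4, 9], and its block form is studied in [13].

The residuals of Lanczos-type solvers are generally not orthogonal. For $s=1$, the QMR method [7] and the QMR smoothing of Zhou and Walker [21] then give a residual norm of at most $\beta\tau_k^G$. This is within a factor $\kappa$ of the optimum [16]. For minimal residual smoothing itself, the only general estimate that we know comes from $\|S_kx\|\le\min_j\|R_jx\|$ and the Cauchy–Schwarz inequality (cf. [21]):
$$
\|S_kx\|\le\sqrt{k+1}\;\tau_k(x). \tag{1.4}
$$

We show that the growth $k^{1/2}$ in (1.4) is impossible when $\beta$ is bounded, and that the true growth differs between the two schemes. Table 1 summarizes the results.

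**Table 1.** Worst cases after $k$ iterations, where $K>1$ is fixed.

| Scheme | Assumption | Quantity | Worst case |
|---|---|---|---|
| Block (Theorem 3.1) | none | $\Vert S_kx\Vert^2/(\beta\tau_k(x))^2$ | between $\sqrt{k/2}-1$ and $\sqrt{k/2}+1$ |
| Global, or $s=1$ (Theorem 4.1) | $\kappa\le K$ | $\Vert S_k^G\Vert/\tau_k^G$ | order $\log k$ |
| Block (Theorem 5.1) | $\kappa\le K$ | $\Vert S_k\Vert/\Vert S_k^*\Vert$ and $\Vert S_k\Vert/\Vert S_k^G\Vert$ | growth exponent in $(0,\frac14)$, tending to $\frac14$ as $K\to\infty$ |

Several tools are borrowed. The dyadic argument in Lemma 4.1 is that of the Rademacher–Menshov theorem [11]. A logarithmic loss caused by triangular truncation appears in Oswald's analysis of SOR [18]. Turning a vector almost without loss by many projections is a known device; see [12]. Section 5 is modeled on the growth problem for orthogonal polynomials whose weight is bounded above and below. There, our upper bound adapts the Bernstein–Nazarov argument in [5, section 2], and our lower bound is motivated by Denisov's power growth theorem [5].

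### 1.4 Organization

Section 2 expresses block smoothing through products of projections. Section 3 proves the fourth-root bound and its sharpness. Section 4 treats global smoothing, and section 5 compares the two schemes. Section 6 contains concluding remarks. The main construction for section 5 is given in Appendix A.

## 2 Block smoothing as a product of projections

In the constructions below, a vector or subspace is called *new* if it is orthogonal to everything constructed earlier. The dimension $n$ is enlarged as needed.

### 2.1 Underlying identity

Let $\mathcal G_j:=\operatorname{range}S_j$ and $\mathcal G_{-1}:=\{0\}$. The minimization in (1.1) gives $S_j^\top E_j=O$. The columns of $S_{j-1}-S_j$ and of $R_j-S_j$ lie in $\operatorname{range}E_j$. Therefore, for $j\geq 1$,
$$
S_j=P_{\mathcal G_j}S_{j-1}=P_{\mathcal G_j}R_j,\qquad \mathcal G_j\subset\mathcal G_{j-1}+\mathcal V_j. \tag{2.1}
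$$

All our upper bounds are trivial if $S_k=O$, so assume $S_k\ne O$. A *backward path* starts from a unit vector $h_k\in\mathcal G_k$ and is defined by
$$
h_{j-1}:=P_{\mathcal G_{j-1}}h_j,\qquad d_j:=h_j-h_{j-1},\qquad j=k,\dots,0.
$$
It satisfies
$$
d_j\in\mathcal G_{j-1}+\mathcal V_j,\qquad d_j\perp\mathcal G_{j-1},\qquad \|h_j\|^2=\sum_{i\le j}\|d_i\|^2\le1. \tag{2.2}
$$
The increments $d_j$ need not be mutually orthogonal.

**Lemma 2.1.** *Let $\Gamma:=\max_{x\ne0}\|S_kx\|/\tau_k(x)$. Then*
$$
\Gamma^2=\max\sum_{j=0}^k\|P_{\mathcal V_j}h_j\|^2,
$$
*where the maximum is over all backward paths. On every such path, $h_0,\dots,h_k$ are nonzero.*

*Proof.* By (2.1), we have $R_j^\top h_j=S_j^\top h_j=S_{j-1}^\top h_j=S_{j-1}^\top h_{j-1}$ for $j\ge 1$. Hence $R_j^\top h_j=S_k^\top h_k\ne0$ for all $j\geq0$. Since $P_{\mathcal V_j}=R_j(R_j^\top R_j)^{-1}R_j^\top$, the sum equals $\|T_k^{-1/2}S_k^\top h_k\|^2$. Its maximum over unit vectors $h_k\in\mathcal G_k$ is $\|S_kT_k^{-1/2}\|_2^2=\Gamma^2$. ∎

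### 2.2 Prescribing the ranges

The inclusion in (2.1) is essentially the only restriction on the ranges.

**Lemma 2.2.** *Let $\mathcal G_j$ and $\mathcal V_j$, $0\le j\le k$, be any $s$-dimensional subspaces with*
$$
\mathcal G_0=\mathcal V_0,\qquad \mathcal G_{j-1}\cap\mathcal V_j=\{0\},\qquad \mathcal G_j\subset\mathcal G_{j-1}+\mathcal V_j\quad(j\ge1).
$$
*For any $R_0$ with range $\mathcal V_0$, there exist $R_1,\dots,R_k$ such that $\operatorname{range}R_j=\mathcal V_j$, all $E_j$ and $S_j$ have rank $s$, and each $\operatorname{range}S_j$ is arbitrarily close to $\mathcal G_j$.*

*Proof.* Suppose that $\operatorname{range}S_{j-1}$ is sufficiently close to $\mathcal G_{j-1}$. Then $\mathcal T:=\operatorname{range}S_{j-1}+\mathcal V_j$ has dimension $2s$ and is close to $\mathcal G_{j-1}+\mathcal V_j$. Choose an $s$-dimensional $\mathcal E\subset\mathcal T$ that is close to $(\mathcal G_{j-1}+\mathcal V_j)\ominus\mathcal G_j$ and meets both $\operatorname{range}S_{j-1}$ and $\mathcal V_j$ trivially. This is possible because the last two conditions hold generically.

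As $\mathcal T$ is the direct sum of $\mathcal V_j$ and $\mathcal E$, we can write $S_{j-1}=R_j-E_j$ with the columns of $R_j$ in $\mathcal V_j$ and those of $E_j$ in $\mathcal E$. If $R_jx=0$ or $E_jx=0$, then $S_{j-1}x$ lies in $\mathcal E$ or in $\mathcal V_j$, so $x=0$. Thus $R_j$ and $E_j$ have rank $s$. The matrix $S_j=(I-P_{\mathcal E})S_{j-1}$ has rank $s$, and its range $\mathcal T\ominus\mathcal E$ is close to $\mathcal G_j$. Induction completes the proof. ∎

### 2.3 Specific Lanczos-type solvers

All our examples have $\kappa<\infty$. The next lemma shows that they arise from actual solvers. Related constructions for $s=1$ are given in [15].

**Lemma 2.3.** *Let $\kappa<\infty$. After appending zero rows, $R_0,\dots,R_k$ are the residuals of Bl-BiCG for some nonsingular $A$ and some shadow residual $R_0^\bullet$, with $B=R_0$ and $X_0=O$. For another choice of $A$ and $R_0^\bullet$, the matrices $R_1,\dots,R_k$ are the BiCG-part residuals $R'_0,\dots,R'_{k-1}$ of Bl-BiCGSTAB, which are the residuals smoothed in [2, Algorithm 3].*

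*Proof.* Let $A_0$ be a diagonal matrix of sufficiently large order with distinct positive entries, and let $b$ be the vector of ones. For a nonsingular $U$, set
$$
A=U(A_0\otimes I_s)U^{-1},\qquad B=U(b\otimes I_s),\qquad R_0^\bullet=U^{-\top}(b\otimes I_s).
$$
Then ${R_0^\bullet}^\top q(A)B=(b^\top q(A_0)b)I_s$ for every polynomial $q$. Hence Bl-BiCG has the scalar coefficients of CG for $(A_0,b)$, and its residuals are $U(\varphi_j(A_0)b\otimes I_s)$ with $\deg\varphi_j=j$. Blocks of distinct degrees are linearly independent, so $U$ can be chosen to map them to the $R_j$.

For Bl-BiCGSTAB, suppose that the stabilizing parameters $\omega_0,\dots,\omega_{j-1}$ equal $1$. The next pivot is $b^\top(I-A_0)^jA_0p_j$ times $I_s$, where $p_j$ is the CG direction. It is nonzero by conjugacy, because $(1-t)^j$ has exact degree $j$. Thus
$$
R_j'=U\big((I-A_0)^j\varphi_{j+1}(A_0)b\otimes I_s\big).
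$$
The blocks $R_j'$ and $(I-A)R_j'$ have degrees $2j+1$ and $2j+2$. We may therefore choose $U$ so that $B=R_0$ and, for $j<k$, these two blocks are $R_{j+1}$ and $(R_{j+1}+Z_j)/2$. Here $Z_j$ has new independent columns and $\|Z_j\|=\|R_{j+1}\|$. Then $AR_j'=(R_{j+1}-Z_j)/2$, which gives $\omega_j=\langle R_j',AR_j'\rangle_F/\|AR_j'\|^2=1$ and closes the induction. Orthonormalizing the direction matrices does not change the residuals. ∎

## 3 Fourth-root bound for block smoothing

We first state the result and then prove its two parts.

**Theorem 3.1.** *For every $s$, $k$, and $x\in\mathbb R^s$,*
$$
\|S_kx\|^2\le\big(1+\sqrt{k/2}\big)\,\beta^2\,\tau_k(x)^2. \tag{3.1}
$$
*In particular, if $\kappa<\infty$, then*
$$
\|S_k\|\le\kappa\big(1+\sqrt{k/2}\big)^{1/2}\|S_k^*\|. \tag{3.2}
$$
*Conversely, for every $k$ there are primary residuals with $s=2$, $\beta\le3/2$, and $\kappa<\infty$, and a vector $x\ne0$, such that*
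$$
\|S_kx\|^2\ge\big(\sqrt{k/2}-1\big)\,\beta^2\,\tau_k(x)^2 .
$$

The bound (3.1) does not involve $\alpha$. It improves (1.4) whenever $\beta^2<(k+1)/(1+\sqrt{k/2})$. The example establishes the sharpness of (3.1). The sharpness of the exponent in (3.2) is shown in section 5.

### 3.1 Upper bound

*Proof of (3.1) and (3.2).* Take a backward path and set $F_j:=\sum_{i\ge j}P_{\mathcal V_i}$. By (1.2), we have $O\preceq F_j\preceq\beta^2I$, so $\|2F_j-\beta^2I\|_2\le\beta^2$. Summation by parts and $d_j\perp h_{j-1}$ give
$$
\begin{aligned}
\sum_{j=0}^k\|P_{\mathcal V_j}h_j\|^2
&=\sum_{j=0}^k\big(h_j^\top F_jh_j-h_{j-1}^\top F_jh_{j-1}\big)\\
&=\sum_{j=0}^k\big(d_j^\top F_jd_j+d_j^\top(2F_j-\beta^2I)h_{j-1}\big)
\le\beta^2\Big(1+\sum_{j=1}^k\|d_j\|\,\|h_{j-1}\|\Big).
\end{aligned}
$$
By (2.2), we have $\sum_j\|d_j\|^2\|h_{j-1}\|^2=\sum_{i<j}\|d_i\|^2\|d_j\|^2\le1/2$. The last sum in the display is therefore at most $\sqrt{k/2}$, and Lemma 2.1 yields (3.1). Applying (1.3) to each column gives (3.2). ∎

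### 3.2 Sharpness for two right-hand sides

*Proof of the converse.* Define $b_1=2$ and $b_j=b_{j-1}+1/b_{j-1}$. Induction gives $b_j\le\sqrt{2j}+1$. Start with orthonormal vectors $e_{-1},e_0,e_1,z_1$ and set $u_1:=e_0$. For $j\ge2$, define
$$
u_j:=\Big(1-\frac1{b_{j-1}}\Big)u_{j-1}+e_{j-1},\qquad e_j+z_j:=\Big(1+\frac1{b_{j-1}}\Big)z_{j-1}.
$$
The second formula is an orthogonal splitting with $\|e_j\|=1$, taken in the plane spanned by $z_{j-1}$ and a new vector. It exists because, inductively, its right-hand side has squared norm $1+b_j/2$. The same induction shows that the $e_j$ are orthonormal, that $u_j,e_j,z_j$ are mutually orthogonal, and that $\|u_j\|^2=\|z_j\|^2=b_j/2$.

Set $h_j:=u_j+e_j+z_j$ for $1\le j\le k$. Then $\|h_k\|^2=1+b_k$ and $e_{j-1}^\top h_j=e_j^\top h_j=1$. For $j\ge2$, the increment
$$
h_j-h_{j-1}=(z_{j-1}-u_{j-1})/b_{j-1}
$$
is orthogonal to both $h_{j-1}$ and $e_{j-1}$.

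For small $\varepsilon>0$, let $\mathcal G_0=\mathcal V_0=\operatorname{span}(e_{-1},e_0)$ and
$$
\mathcal G_j=\operatorname{span}(h_j,e_j),\qquad \mathcal V_j=\operatorname{span}(e_{j-1}+\varepsilon h_j,\;e_j)\qquad(j\ge1).
$$
The sum $\mathcal G_{j-1}+\mathcal V_j$ equals $\operatorname{span}(e_{-1},e_0,e_1,z_1)$ for $j=1$ and $\operatorname{span}(u_{j-1},e_{j-1},z_{j-1},e_j)$ for $j\ge2$. It is four-dimensional and contains $\mathcal G_j$, so Lemma 2.2 applies. Moreover, $P_{\mathcal G_{j-1}}h_j=h_{j-1}$ for $j\ge2$.

As $\varepsilon\to0$, we have $\beta^2\to2$ and $\|P_{\mathcal V_j}h_j\|^2\to2$ for $j\ge1$. By Lemmas 2.1 and 2.2, we obtain residuals for which $\Gamma^2/\beta^2$ is, up to an arbitrarily small error, at least
$$
\frac{k}{1+b_k}\ge\frac{k}{\sqrt{2k}+2}>\sqrt{k/2}-1.
$$
Finally, add a small multiple of new orthonormal columns to each $R_j$, so that $\kappa<\infty$. Since all $R_j$ and $E_j$ have full rank, $\Gamma$ and $\beta$ vary continuously, and the strict inequality persists. ∎

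## 4 Logarithmic bound for global smoothing

The preceding example uses the second column to turn the first. With a scalar parameter, the loss is much smaller.

**Theorem 4.1.** *For every $s$ and $k$,*
$$
\|S_k^G\|\le21\,\beta^2\log_2(2k+2)\,\tau_k^G. \tag{4.1}
$$
*In particular, $\|S_k\|\le21\beta\kappa\log_2(2k+2)\|S_k^*\|$ if $s=1$ and $\kappa<\infty$. Conversely, for every $K>1$ there is $c>0$ such that, for every odd $k$, some sequence with $s=1$ and $\kappa\le K$ satisfies $\|S_k\|\ge c\log k\,\|S_k^*\|$.*

### 4.1 Increments of backward paths

For an interval $J$ of indices, write $d(J):=\sum_{j\in J}d_j$.

**Lemma 4.1.** *Suppose that, for every backward path and every interval $J\subset\{0,\dots,k\}$,*
$$
\|d(J)\|\le M|J|^{\nu}\Big(\sum_{j\in J}\|d_j\|^2\Big)^{1/2}. \tag{4.2}
$$
*Then*
$$
\Gamma\le\beta\sum_{\ell\ge0:\;2^\ell\le k+1}\min\Big(M2^{\nu\ell},\;2\sqrt{(k+1)2^{-\ell}}\Big).
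$$

*Proof.* The binary expansion of $j+1$ splits $\{0,\dots,j\}$ into dyadic intervals of distinct lengths. Hence $h_j=\sum_\ell h_j^{(\ell)}$, where $h_j^{(\ell)}$ is zero or equals $d(J)$ for a dyadic interval $J$ of length $2^\ell$. By (1.2),
$$
\sum_j\|P_{\mathcal V_j}h_j^{(\ell)}\|^2\le\beta^2\sum_{J\text{ dyadic},\,|J|=2^\ell}\|d(J)\|^2.
$$
The sum on the right is at most $M^22^{2\nu\ell}$ by (4.2) and (2.2). It is also at most $4(k+1)2^{-\ell}$, since $\|d(J)\|\le2$. The triangle inequality over $\ell$ and Lemma 2.1 finish the proof. ∎

**Lemma 4.2.** *If $s=1$, then (4.2) holds with $\nu=0$ and $M=21\beta$.*

*Proof.* Let $J=\{i+1,\dots,j\}$. The case $i=-1$ follows from (2.2). Otherwise, rescale the path so that $g:=h_i$ is a unit vector, and put $\delta^2:=\sum_{l\in J}\|d_l\|^2=\|h_j\|^2-1$. If $10\beta\delta>1$, then $\|h_j-g\|\le2+\delta\le21\beta\delta$. We may thus assume $10\beta\delta\le1$.

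Set $q_t:=g^\top h_t$ and $p_t:=h_t/q_t$. We show by induction on $t=i,\dots,j$ that
$$
q_t>0,\qquad \|p_t-g\|\le10\beta\delta. \tag{4.3}
$$
Assume this for indices below $t$, and let $i<l\le t$. Since $p_{l-1}-g\perp g$, we have $\|p_{l-1}\|\le\sqrt2$. Hence $q_{l-1}=\|h_{l-1}\|/\|p_{l-1}\|\ge1/\sqrt2$ and $q_l\ge q_{l-1}-\delta>0.6$.

The oblique projector $\Pi_l:=I-p_{l-1}g^\top$ has spectral norm at most $\|p_{l-1}\|$ and annihilates $h_{l-1}$. Therefore,
$$
p_l-p_{l-1}=\Pi_lp_l=\Pi_ld_l/q_l,\qquad \|p_l-p_{l-1}\|\le2.4\,\|d_l\|.
$$
Let $v_l:=R_l/\|R_l\|$. As $h_l\in\operatorname{span}(h_{l-1},v_l)$, we can write $p_l-p_{l-1}=\lambda_l\hat v_l$, where $\hat v_l$ is the normalization of $\Pi_lv_l$. If $\Pi_lv_l=0$, take $\hat v_l=v_l$ and $\lambda_l=0$. In both cases,
$$
\|\hat v_l-v_l\|\le2\|\Pi_lv_l-v_l\|\le2\sqrt2\,|g^\top v_l|.
$$
Using both parts of (1.2), we obtain
$$
\|p_t-g\|\le\Big\|\sum_l\lambda_lv_l\Big\|+2\sqrt2\sum_l|\lambda_l|\,|g^\top v_l|\le(1+2\sqrt2)\,\beta\cdot2.4\,\delta\le10\beta\delta.
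$$
This proves (4.3). Since a chord is shorter than the corresponding tangent, $\big\|h_j/\|h_j\|-g\big\|\le\|p_j-g\|$. Hence $\|h_j-g\|\le\delta+10\beta\delta\le21\beta\delta$. ∎

### 4.2 Bound for the global smoothed residual

*Proof of Theorem 4.1.* For $s=1$, Lemmas 4.1 and 4.2 give (4.1), and (1.3) gives the second bound. For general $s$, global smoothing is the case $s=1$ applied to the vectorized matrices $R_j$. Applying (1.2) to each column gives $\|\sum_jc_jR_j\|^2\le\beta^2\sum_jc_j^2\|R_j\|^2$ for scalars $c_j$. Thus vectorization does not increase $\beta$, and (4.1) follows.

For the converse, let $k=2m-1$ and $\gamma:=(K^2-1)/(K^2+1)$. The Toeplitz matrix with entries $1/(i-l+\frac12)$ has spectral norm at most $\pi$, because its symbol has modulus $\pi$. Hence there are two orthonormal systems $f_1,\dots,f_m$ and $v_1,\dots,v_m$ with
$$
v_i^\top f_l=\frac{\gamma}{\pi(i-l+\frac12)},
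$$
and their joint Gram matrix has its spectrum in $[1-\gamma,1+\gamma]$. Put
$$
R_{2i-2}:=f_i,\qquad R_{2i-1}:=v_i/c_i,\qquad c_i:=\sum_{l\le i}v_i^\top f_l\ge\frac\gamma\pi\log(2i+1).
$$
Then $\kappa\le K$. The mean $\bar f_i:=(f_1+\dots+f_i)/i$ is orthogonal to $R_{2i-1}-\bar f_i$, so induction gives $S_{2i-2}=S_{2i-1}=\bar f_i$. Thus $\|S_k\|=m^{-1/2}$. Combining only the odd-indexed residuals gives $\|S_k^*\|\le(\sum_ic_i^2)^{-1/2}$, and the claim follows. ∎

## 5 Comparison between block and global smoothing

Global smoothing can be arbitrarily worse than block smoothing, even for $\kappa=1$. Indeed, for orthonormal $e_1,\dots,e_4$, the residuals $R_0=[e_1,\varepsilon e_2]$ and $R_1=[\varepsilon e_3,e_4]$ give $\|S_1\|\le\sqrt2\,\varepsilon$ and $\|S_1^G\|\ge1/\sqrt2$. The next theorem describes the opposite direction.

**Theorem 5.1.** *Let $K>1$.*

*(i) There are $p>2$ and $C$, depending only on $K$, such that every sequence with $\kappa\le K$ satisfies*
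$$
\|S_k\|\le Ck^{1/(p+2)}\|S_k^*\|\le Ck^{1/(p+2)}\|S_k^G\|.
$$
*One can take $1/p=O(K-1)$ as $K\to1$.*

*(ii) Let*
$$
\nu_K:=\frac1\pi\arcsin\frac{K^{1/3}-1}{K^{1/3}+1},\qquad 0<\theta<\frac{\nu_K}{1+2\nu_K}.
$$
*For infinitely many $k$, there is a sequence with $\kappa\le K$ and $s=O(\log k)$ such that*
$$
\|S_k\|\ge k^\theta\|S_k^G\|\ge k^\theta\|S_k^*\|>0.
$$
*The constant in $O(\log k)$ depends on $K$ and $\theta$.*

Both exponents are of order $K-1$ near $K=1$. As $K\to\infty$, we have $\nu_K\to1/2$, so the exponent in (ii) approaches $1/4$. Consequently, the exponent $1/4$ in (3.2) cannot be lowered, even if $\kappa$ is replaced by any increasing function of $\kappa$.

### 5.1 Upper bound for well-conditioned residuals

Let $\|\cdot\|_{(p)}$ be the Schatten $p$-norm. We use the theorem of Matsaev and Gohberg–Krein [8, Chapter III]: for $2\le p<\infty$, triangular truncation has norm at most $C_0p$ with respect to $\|\cdot\|_{(p)}$, where $C_0$ is an absolute constant.

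*Proof of Theorem 5.1(i).* We use coordinates with respect to the columns of $\mathbf Q$, with the standard inner product on $\mathbb R^{(k+1)s}$. Let $\widehat{\mathcal G}_j$ be the set of coordinate vectors of $\mathcal G_j$, and let $\mathcal N_j$ be spanned by the coordinate blocks $0,\dots,j$. For a matrix with columns $y_0,\dots,y_k$, define
$$
\mathcal P[y_0,\dots,y_k]:=[P_{\widehat{\mathcal G}_{-1}}y_0,\dots,P_{\widehat{\mathcal G}_{k-1}}y_k].
$$
By (2.1), the spaces $\mathcal M_j:=\mathcal N_j\ominus\widehat{\mathcal G}_j$ increase with $j$, and $P_{\widehat{\mathcal G}_j}=P_{\mathcal N_j}-P_{\mathcal M_j}$. Projecting successive columns onto an increasing chain of subspaces is a triangular truncation, after an orthogonal change of basis and the insertion of zero rows and columns. Thus the norm $n_p$ of $\mathcal P$ with respect to $\|\cdot\|_{(p)}$ is at most $2C_0p$. Also $n_2\le1$, so complex interpolation [14] gives $n_p\le(8C_0)^{2-4/p}$ for $2\le p\le4$.

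Put $\delta:=(K^2-1)/(K^2+1)$. By the interpolated bound, some $p=p(K)>2$ satisfies $\delta n_p\le(1+\delta)/2$. For $K$ near $1$, we can take $p=1/(4C_0\delta)$.

Fix a backward path and an interval $J$. Let column $j$ of $D$ be the coordinate vector of $d_j/\|d_j\|$ if $j\in J$ and $d_j\ne0$, and zero otherwise. By (2.2), we have $D=W+\mathcal PD$, where column $j$ of $W$ is the part of column $j$ of $D$ in coordinate block $j$. The columns of $W$ are orthogonal and have norm at most $1/\alpha$. Hence $\|W\|_{(p)}\le|J|^{1/p}/\alpha$.

Let $G:=2\mathbf Q^\top\mathbf Q/(\alpha^2+\beta^2)$, so that $\|I-G\|_2\le\delta$. The condition $d_j\perp\mathcal G_{j-1}$ means $\mathcal P(GD)=O$. Therefore $D=W+\mathcal P((I-G)D)$, and
$$
\|\mathbf QD\|_2\le\beta\|D\|_{(p)}\le\frac{2K}{1-\delta}|J|^{1/p}.
$$
This implies (4.2) with $\nu=1/p$. In Lemma 4.1, the two geometric sequences cross where $2^\ell$ is of order $k^{p/(p+2)}$. Hence $\Gamma\le C(K)\beta k^{1/(p+2)}$, and (1.3) completes the proof. ∎

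### 5.2 Lower bound

The idea is to let the primary residuals move the block smoothed residual from one direction to another, with almost no decrease in norm. After each move, we insert a residual of moderate norm at which block smoothing nearly stagnates. By Theorem 4.1, global smoothing profits from all the inserted residuals together. One move is provided by the following lemma, proved in Appendix A.

**Lemma 5.1.** *Let $0<\nu<1/2$, $\sin\pi\nu<\gamma<1$, and $\rho:=(1+\gamma)/(1-\gamma)$. For every sufficiently large multiple $m$ of $3$, there are a Euclidean space $\mathcal X$, unit vectors $g,g'\in\mathcal X$, and subspaces $\mathcal H_0,\dots,\mathcal H_m$ and $\mathcal I_1,\dots,\mathcal I_m$ of dimension at most $s_0=O(\log m)$ with the following properties, where $\mathcal I:=\sum_j\mathcal I_j$.*

*(a) $\mathcal H_0=\operatorname{span}(g)$, $\mathcal H_m=\operatorname{span}(g')$, and $\mathcal H_j\subset\mathcal H_{j-1}+\mathcal I_j$.*

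*(b) $\rho^{-1}\sum_j\|w_j\|^2\le\|\sum_jw_j\|^2\le\rho\sum_j\|w_j\|^2$ for $w_j\in\mathcal I_j$.*

*(c) $g'\in\mathcal I$ and $\|P_{\mathcal I}g\|\le\gamma$.*

*(d) $P_{\mathcal H_m}\cdots P_{\mathcal H_1}g=\lambda g'$ with $\lambda\ge1-Cm^{-2\nu}$.*

*The constants depend only on $\gamma$ and $\nu$.*

*Proof of Theorem 5.1(ii).* Take $\rho=K^{1/3}$ and $\gamma=(\rho-1)/(\rho+1)$. Choose $0<\nu<\nu_K$ with $\theta<\nu/(1+2\nu)$. Apply Lemma 5.1, and set $L:=\lceil m^{2\nu}\rceil$ and $s:=2s_0$.

*Step 1: concatenating $L$ moves.* Start from a unit vector $g_0$. For $i=1,\dots,L$, embed $\mathcal X$ isometrically so that $g$ maps to $g_{i-1}$ and $\mathcal X\ominus g$ maps to a new subspace. Let $g_i$ and $\mathcal I^{(i)}$ be the images of $g'$ and $\mathcal I$, and put $\mathcal I^{(0)}:=\operatorname{span}(g_0)$.

Given $w_i\in\mathcal I^{(i)}$, define $t_L:=w_L$ and $t_{i-1}:=w_{i-1}+(g_{i-1}^\top t_i)g_{i-1}$. By (c), we have $t_i\in\mathcal I^{(i)}$ and $\|t_{i-1}-w_{i-1}\|\le\gamma\|t_i\|$. The decomposition
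$$
\sum_{i=0}^Lw_i=t_0+\sum_{i=1}^L\big(t_i-(g_{i-1}^\top t_i)g_{i-1}\big)
$$
is orthogonal. With $\sigma:=\sum_i\|t_i\|^2$, it follows that
$$
(1-\gamma^2)\sigma\le\Big\|\sum_iw_i\Big\|^2\le\sigma,\qquad (1-\gamma)^2\sigma\le\sum_i\|w_i\|^2\le(1+\gamma)^2\sigma.
$$
Together with (b), this shows that $\mathcal I^{(0)}$ and all copies of the $\mathcal I_j$ satisfy (1.2) with $\alpha\ge\rho^{-1}$ and $\beta\le\rho^{3/2}$.

*Step 2: padding to dimension $s$.* Enlarge $\mathcal I^{(0)}$ and then each copy of an $\mathcal I_j$, in order, to an $s$-dimensional space $\mathcal V$. Use orthonormal padding vectors that are orthogonal to the spaces of Step 1. Let $\mathcal G_0=\mathcal V_0$. At each later step, enlarge the corresponding copy of $\mathcal H_j$ to an $s$-dimensional space $\mathcal G$ by the most recently introduced padding vectors.

Each $\mathcal G$ and each $\mathcal V$ contains at least $s_0$ padding vectors. Hence the last $s$ of them lie in the sum of the preceding $\mathcal G$ and the current $\mathcal V$, and the inclusion in (a) is preserved. The bounds on $\alpha$ and $\beta$ also remain valid.

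The space $\mathcal G^{(i)}$ reached at the end of move $i$ lies in the sum of the spaces $\mathcal V$ of that move. Therefore,
$$
\Big\|\sum_iz_i\Big\|^2\le\rho^5\sum_i\|z_i\|^2\qquad\text{for } z_i\in\mathcal G^{(i)}. \tag{5.1}
$$

*Step 3: inserting moderate residuals.* After move $i$, insert a step that leaves $\mathcal G^{(i)}$ unchanged and has
$$
\mathcal V=\big\{\varepsilon z+\sqrt{1-\varepsilon^2}\,\Theta_iz \;:\; z\in\mathcal G^{(i)}\big\},
$$
where $\Theta_i$ is an isometry onto a new subspace. The total number of steps is $k=L(m+1)$.

For $\varepsilon=0$, the bounds on $\alpha$ and $\beta$ still hold. By (5.1), passing to $\varepsilon>0$ changes $\mathbf Q$ by at most $\varepsilon\rho^{5/2}+\varepsilon^2$ in spectral norm. We can thus fix $\varepsilon>0$, depending only on $K$, such that $\kappa\le\rho^3=K$. In particular, $\mathcal G_{j-1}\cap\mathcal V_j=\{0\}$ for all $j$.

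*Step 4: comparing the schemes.* Choose $R_0$ with range $\mathcal V_0$, first column $g_0$, and $\|R_0\|\le2$. Apply Lemma 2.2 with a sufficiently accurate approximation. By (2.1) and (d), the first column of $S_k$ is close to $\lambda^Lg_L$. Hence $\|S_k\|\ge\lambda^L/2\ge c>0$ for all large $m$.

At an inserted step $j$, we have $\|P_{\mathcal G^{(i)}}R_j\|=\varepsilon\|R_j\|$. Thus (2.1) gives $\|R_j\|\le2\|S_j\|/\varepsilon\le4/\varepsilon$. There are $L$ such steps, so $\tau_k^G\le4/(\varepsilon\sqrt L)$. Since $\beta\le K$, Theorem 4.1 yields
$$
\|S_k\|/\|S_k^G\|\ge c'm^\nu/\log k.
$$
Finally, $m\le k\le4m^{1+2\nu}$. The ratio therefore exceeds $k^\theta$ for large $m$, and $s=O(\log k)$. ∎

## 6 Concluding remarks

We have determined how much block minimal residual smoothing can lose in exact arithmetic. Relative to $\beta\tau_k$, the worst factor is asymptotically $(k/2)^{1/4}$. For bounded $\kappa$, the loss against the optimum is logarithmic for one right-hand side, but can be a power of $k$ for $O(\log k)$ right-hand sides. Thus the advantage of Gl-CIRS over Bl-CIRS that is occasionally seen in [2] can be arbitrarily large, even for nearly orthogonal residuals and without rounding errors.

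The loss comes from the local choice of the parameter. With $\eta_j^\square=(R_j^\top R_j)^{-1}T_j$, the block analogue of QMR smoothing, the recursion (1.1) produces $\sum_jR_j(R_j^\top R_j)^{-1}T_k$. By (1.2) and (1.3), this is within a factor $\kappa$ of the optimum, although its norm need not decrease monotonically.

Our examples are worst cases. We do not control the conditioning of $A$ in Lemma 2.3, and we make no claim about typical problems. The exact exponent for a given $K$ remains open, as does the growth when $s\ge2$ and $K$ are both fixed.

## Appendix A. Proof of Lemma 5.1

Below, the constants $c,c',C>0$ and $t_0$ depend only on $\gamma$ and $\nu$. We use two known results.

- **Hilbert's inequality.** The matrix $(1/(t+t'+1))_{t,t'\ge0}$ has spectral norm at most $\pi$.
- **Arveson's distance formula [3].** If the entries $\Omega_{il}$, $i\ge l$, of a square matrix are prescribed, then the least spectral norm of a completion is $\max_j\|(\Omega_{il})_{i\ge j,\;l\le j}\|_2$.

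*Step 1: two correlated orthonormal systems.* Choose $\omega\in(0,1)$ with $\gamma':=\gamma\omega^2>\sin\pi\nu$. Let $r=O(\log m)$ be the least integer with $m\omega^r\le1-\omega$, and define
$$
x_q:=1-\omega^q,\qquad \chi(t):=\frac\gamma\pi\sum_{q=1}^r(x_{q+1}-x_q)\,x_q^t .
$$
The sum is at most $\int_0^1x^t\,dx$. Since $x_{q+1}-x_q=\omega(x_q-x_{q-1})$, it is at least $\omega\int_0^{x_r}x^t\,dx$. Also $x_r^m\ge1-m\omega^r\ge\omega$. Hence
$$
\frac{\gamma'}{\pi(t+1)}\le\chi(t)\le\frac{\gamma}{\pi(t+1)},\qquad t=0,\dots,m-1. \tag{A.1}
$$
By the two quoted results, there is a real $m\times m$ matrix $\Omega$ with $\|\Omega\|_2\le\gamma$ and $\Omega_{il}=\chi(i-l)$ for $i\ge l$. Choose orthonormal systems $f_1,\dots,f_m$ and $v_1,\dots,v_m$ with $f_i^\top v_l=\Omega_{il}$. Denote their spans by $F$ and $V$, and let $\mathcal X:=F+V$. For $f\in F$ and $v\in V$,
$$
|f^\top v|\le\gamma\|f\|\,\|v\|. \tag{A.2}
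$$

*Step 2: a path from $F$ to $V$.* Let $\mathcal F_j:=\operatorname{span}(v_1,\dots,v_j,f_{j+1},\dots,f_m)$ and $\phi_j:=v_j-P_{\mathcal F_{j-1}}v_j$. Write
$$
\phi_j=\phi_j^V-\phi_j^F,\qquad \phi_j^V=\sum_{l\le j}a_lv_l,\qquad \phi_j^F=\sum_{i\ge j}b_if_i,\qquad a_j=1,
$$
where the dependence of the coefficients on $j$ is suppressed. The condition $\phi_j\perp\mathcal F_{j-1}$ reads
$$
b_i=\sum_{l\le j}\chi(i-l)a_l\quad(i\ge j),\qquad a_l=\sum_{i\ge j}\chi(i-l)b_i\quad(l<j). \tag{A.3}
$$
This system has the form $y=My+y_0$, with $M$ and $y_0$ entrywise nonnegative and $\|M\|_2\le\gamma$. The Neumann series shows that all $a_l$ and $b_i$ are nonnegative.

For $0\le j\le m$, define
$$
h_j:=h_j^V+h_j^F,\qquad h_j^V:=\sum_{t\le j}\phi_t^V,\qquad h_j^F:=\sum_{t>j}\phi_t^F.
$$
Then $h_j\in\mathcal F_j$ and $h_j-h_{j-1}=\phi_j\perp\mathcal F_{j-1}$. As $\|\phi_j\|\le1$, we have
$$
0\le\|h_m\|^2-\|h_0\|^2\le m. \tag{A.4}
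$$

*Step 3: growth of $h_m$.* Let $m=3N$ and $N<j\le2N$. Put $\mu(t):=\min(a_{j-t},b_{j+t})$ for $1\le t\le N$. Let $H$ be the matrix with entries $\gamma'/(\pi(t+t'+1))$, $t,t'\ge1$, and let $H_N$ be its leading $N\times N$ block. By (A.1) and (A.3), entrywise,
$$
\mu\ge H_N\mu,\qquad \mu(t)\ge\chi(0)\chi(t). \tag{A.5}
$$

For $0<a<1$, we have $\int_0^\infty y^{a-1}(t+1+y)^{-1}dy=\pi(t+1)^{a-1}/\sin\pi a$. Comparing sums with this integral gives
$$
\sum_{t'\ge1}\frac{t'^{\,\nu-1}}{t+t'+1}\ge\frac{\pi(t+1)^{\nu-1}}{\sin\pi\nu}-\frac1{\nu(t+1)},\qquad
\sum_{t'\ge1}\frac{t'^{\,-1/2}}{t+t'+1}\le\pi t^{-1/2}.
$$
Since $\sin\pi\nu<\gamma'<1$, the function
$$
\psi(t):=t^{\nu-1}-N^{\nu-1/2}t^{-1/2}
$$
satisfies $(H\psi)(t)\ge\psi(t)$ for all $t\ge t_0$, with $t_0$ independent of $N$. As $\psi(t)<0$ for $t>N$, we also have $(H_N\psi)(t)\ge\psi(t)$ for $t_0\le t\le N$.

By (A.1), (A.5), and $\psi\le1$, we can choose $c$ such that $c\psi(t)\le\mu(t)$ for $t<t_0$. Then $e:=\max(c\psi-\mu,0)$ satisfies $0\le e\le H_Ne$. Because $\|H_N\|_2<1$, it follows that $e=0$. For $t\le N/2$, we have $\psi(t)\ge(1-2^{\nu-1/2})N^{\nu-1}$, and hence $\sum_la_l\ge c'N^\nu$.

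This holds for $N$ values of $j$, and all coefficients are nonnegative. The coefficients of $h_m=\sum_j\phi_j^V$ in the orthonormal system $(v_l)$ therefore have sum at least $c'N^{1+\nu}$. Thus $\|h_m\|^2\ge c'^2N^{2+2\nu}/m$. With (A.4), we obtain
$$
\lambda:=\|h_0\|/\|h_m\|\ge\lambda^2\ge1-Cm^{-2\nu}. \tag{A.6}
$$
For large $m$, we can thus define $g:=h_0/\|h_0\|\in F$ and $g':=h_m/\|h_m\|\in V$.

*Step 4: reduction to logarithmic dimension.* For $0<j<m$, let
$$
\mathcal A_j:=\operatorname{span}\Big\{h_j^V,\ \sum_{l\le j}x_q^{-l}v_l\ (1\le q\le r)\Big\},\qquad
\mathcal B_j:=\operatorname{span}\Big\{h_j^F,\ \sum_{i>j}x_q^{\,i}f_i\ (1\le q\le r)\Big\}.
$$
At the ends, let $\mathcal A_0=\mathcal B_m=\{0\}$, $\mathcal A_m=\operatorname{span}(g')$, and $\mathcal B_0=\operatorname{span}(g)$.

By (A.3) and the form of $\chi$, the vector $\phi_j^V-v_j$ is a combination of the vectors $\sum_{l<j}x_q^{-l}v_l$. Likewise, $\phi_j^F$ is a combination of the vectors $\sum_{i\ge j}x_q^if_i$. Hence
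$$
\mathcal A_j\subset\mathcal A_{j-1}+\operatorname{span}(v_j),\qquad \mathcal B_{j-1}\subset\mathcal B_j\oplus\operatorname{span}(f_j).
$$
Define
$$
\mathcal W_j:=\big(\mathcal B_j\oplus\operatorname{span}(f_j)\big)\ominus\mathcal B_{j-1},\qquad \mathcal H_j:=\mathcal A_j+\mathcal B_j,\qquad \mathcal I_j:=\operatorname{span}(v_j)+\mathcal W_j.
$$
All these spaces have dimension at most $s_0:=2r+2$, and (a) holds.

The spaces $\operatorname{span}(f_1,\dots,f_j)\oplus\mathcal B_j$ increase from $\operatorname{span}(g)$ to $F$, and their successive orthogonal differences are the $\mathcal W_j$. Thus the $\mathcal W_j$ are mutually orthogonal, with sum $F\ominus g$.

Let $w_j=\xi_jv_j+z_j$ with $z_j\in\mathcal W_j$. By (A.2), both $\|\sum_jw_j\|^2$ and $\sum_j\|w_j\|^2$ lie between $1-\gamma$ and $1+\gamma$ times $\sum_j(\xi_j^2+\|z_j\|^2)$. This gives (b).

Next, $\mathcal I=V+(F\ominus g)$ contains $g'$. For $w\in\mathcal I$, we can write $g-w=f-v$ with $f\in F$, $\|f\|\ge1$, and $v\in V$. By (A.2), we have $\|g-w\|^2\ge1-\gamma^2$, which gives (c).

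Finally, $h_{j-1}\in\mathcal H_{j-1}\subset\mathcal F_{j-1}$ implies $P_{\mathcal H_{j-1}}h_j=h_{j-1}$. Hence
$$
{g'}^\top P_{\mathcal H_m}\cdots P_{\mathcal H_1}g=g^\top P_{\mathcal H_0}\cdots P_{\mathcal H_{m-1}}g'=\lambda .
$$
Since $\mathcal H_m=\operatorname{span}(g')$, property (d) follows from (A.6). ∎
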